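# A short proof of the index theorem for shooting problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A shooter, Red, engages finitely many Blue targets one at a time and collects returns until he is killed. When returns are bounded, non-negative and discounted, a theorem of Nash (1980) says that he should always engage a Blue of largest index. We prove this for arbitrary state spaces and arbitrary tie-breaking. The index is obtained as the fixed point of a single contraction, after which its optimality follows from one pointwise inequality. No optimal stopping theory, interchange argument or induction on states is used. A passage to the limit covers undiscounted returns, provided that shooting ends almost surely and each Blue offers a finite expected total return.

## 1 Introduction

In a multi-armed bandit problem, a controller repeatedly advances one of several independent projects while the rest stand still. Gittins and Jones (1974) showed that it is optimal to advance a project of largest index, and Nash (1980) extended the result to projects whose returns interact multiplicatively. Glazebrook, Mitchell, Gaver and Jacobs (2004), henceforth GMGJ, apply Nash's result to a shooter who may be killed in any engagement. The index theorem for this problem is their Theorem 1, on which all their optimal policies rest. Our aim is to prove it as simply as possible.

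Several short proofs of index theorems are known. Whittle (1980) solves a family of stopping problems, one for each value of a retirement reward. He differentiates their values in that reward and assembles from the derivatives a solution of the optimality equation. Scully and Terenin (2025) recast this proof so that the solution appears as an expected maximum of independent random variables. Weber (1992) uses stopping problems to define prevailing charges, and then compares the ways in which the charges can be interleaved. Tsitsiklis (1994) eliminates states one by one, which requires finite state spaces. Cowan, Katehakis and Ross (2023) treat projects which can halt the whole process, using block comparisons and an interchange argument.

We keep the expected maximum of Whittle and of Scully and Terenin, but remove the stopping problems which lead to it. All that the verification needs is a function whose expected minimum along a project's lifetime equals that project's expected return. Such representations are known from Bank and El Karoui (2004), El Karoui and Föllmer (2005) and Föllmer and Knispel (2007), where they too come from optimal stopping. For search problems with finitely many stages, indices and running minima can instead be built backwards from the last stage. See Kleinberg, Waggoner and Weyl (2016), Bowers and Waggoner (2024), Chawla et al. (2024) and Zhang (2026), who develop the reservation values of Weitzman (1979).

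Shooting problems need have no last stage. Our contribution is to observe that the identity $a\wedge b+a\vee b=a+b$ turns the representation into a contraction *in the index function itself*. We have not found this construction in earlier work. With it, the existence of an optimal index policy takes only Lemma 2 and the calculation in Theorem 4. The usual ratio formula for the index is a consequence (Lemma 3), and is not needed for optimality. Beyond the Markov property and elementary integration, the only result used is Banach's fixed point theorem.

Section 2 states the model and the theorem, and Sections 3 and 4 contain the whole proof. Section 5 treats undiscounted returns. Section 6 recovers the index descriptions for the three particular models of GMGJ.

## 2 A General Model

Red faces $N$ Blues. Until Section 5, the discount factor $\beta$ lies in $(0,1)$.

(i) The state of Blue $j$ at time $t=0,1,\dots$ is $X_j(t)\in\Omega_j\cup\{\omega_j\}$. Here $\Omega_j$ is any measurable space, and the absorbing state $\omega_j$ records that Red was killed while engaging Blue $j$. Write $\mathbf X(t)$ for the vector of states and $Q_j$ for the indicator of $\Omega_j$.

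(ii) A policy $\nu$ selects a target $\nu(t)$ at each time. It may use the entire history and may randomise.

(iii) The selected Blue $j$ makes one transition under a Markov kernel $P_j$. The other Blues do not move.

(iv) While Red lives, engaging Blue $j$ in state $x$ earns $R_j(x)$, where $R_j$ is bounded and non-negative.

All functions are taken to be measurable. From initial state $\mathbf x$, Red seeks to maximise

$$
V^\nu(\mathbf x)=E_\nu\Big[\sum_{t\ge0}\beta^tR_{\nu(t)}\{X_{\nu(t)}(t)\}\prod_{k=1}^NQ_k\{X_k(t)\}\Big].\tag{1}
$$

This is the class of generalised bandits considered by GMGJ, in which Nash's multipliers $Q_k$ are indicators of survival.

Suppose that Blue $j$ starts at $x\in\Omega_j$ and is engaged continuously. Its index is

$$
G_j(x)=\sup_{\tau\ge1}\frac{R_j(x,\tau)}{1-E_x[\beta^\tau Q_j\{X_j(\tau)\}]},\qquad
R_j(x,\tau)=E_x\sum_{t<\tau}\beta^t(R_jQ_j)\{X_j(t)\}.\tag{2}
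$$

The supremum is over stopping times, with $\beta^\infty=0$. By truncation, finite stopping times give the same supremum. An *index policy* is any policy which, whenever Red is alive, engages a Blue $j$ with

$$
G_j\{X_j(t)\}=\max_kG_k\{X_k(t)\}.\tag{3}
$$

**Theorem 1 (Nash (1980); Theorem 1 of GMGJ).** *In the model (i)–(iv) with $0<\beta<1$, the indices $G_j$ are bounded and non-negative, and every index policy is optimal.*

## 3 Red engages a single Blue

Drop the suffix $j$ and engage one Blue continuously from $x\in\Omega$. We use the standard device of treating discounting as a further risk of death (see, for example, Sonin (2008)). Let $\sigma$ be independent of the chain, with $P(\sigma>t)=\beta^t$ for $t\ge0$. Let $\zeta$ be the smaller of $\sigma$ and the time at which the chain enters $\omega$, so that $1\le\zeta<\infty$. Call $X(0),\dots,X(\zeta-1)$ a *run* from $x$.

For a bounded function $g$ on $\Omega$, put

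$$
M=\min_{0\le t<\zeta}g\{X(t)\},\qquad M'=\min_{1\le t<\zeta}g\{X(t)\},
$$

with $M'=\infty$ when $\zeta=1$. Thus $M=g(x)\wedge M'$. When $\zeta>1$, deleting the first term of a run leaves a run from $X(1)$. Hence, for any function $f$ bounded on bounded sets,

$$
E_x[f(M');\,\zeta>1]=\beta\int_\Omega P(x,dy)\,E_yf(M).\tag{4}
$$

**Lemma 2.** *There is exactly one bounded $g$ for which*

$$
E_xM=R(x)+E_x[M';\,\zeta>1],\qquad x\in\Omega.\tag{5}
$$

*This function is non-negative.*

**Proof.** We have $M=g(x)$ when $\zeta=1$, and $M=g(x)+M'-\{g(x)\vee M'\}$ when $\zeta>1$. So (5) is equivalent to

$$
g(x)=R(x)+E_x[\,g(x)\vee M';\,\zeta>1],\qquad x\in\Omega.\tag{6}
$$

Changing $g$ by at most $\varepsilon$ everywhere changes $g(x)\vee M'$ by at most $\varepsilon$ on $\{\zeta>1\}$, an event of probability at most $\beta$. The right side of (6) is therefore a $\beta$-contraction of $g$ in the supremum norm. It also preserves non-negativity. Banach's theorem gives the result. ∎

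From now on, $M$ and $M'$ are formed from this $g$. The next lemma serves to identify it.

**Lemma 3.** *We have $g=G$. The supremum in (2) is attained at the first time $\tau^*\ge1$ at which $X(\tau^*)=\omega$ or $g\{X(\tau^*)\}\le g(x)$, with $\tau^*=\infty$ if there is no such time.*

**Proof.** Put $v(x)=E_xM$ and $v(\omega)=0$. By (4) and (5), $v=R+\beta Pv$ on $\Omega$. Since $v$ is bounded, iteration gives

$$
E_xM=v(x)=R(x,\infty).\tag{7}
$$

Let $\tau\ge1$ be a stopping time. The denominator in (2) equals $P_x(\zeta\le\tau)$, which is at least $1-\beta$. On $\{\tau<\zeta\}$, write $M_\tau=\min_{\tau\le t<\zeta}g\{X(t)\}$. The Markov property at $\tau$ gives

$$
R(x,\tau)=v(x)-E_x[\beta^\tau v\{X(\tau)\}]
=E_x[M;\,\zeta\le\tau]+E_x[M-M_\tau;\,\tau<\zeta].
$$

Since $M\le g(x)$ and $M\le M_\tau$, this is at most $g(x)P_x(\zeta\le\tau)$. Equality holds for $\tau^*$, because $M=g(x)$ on $\{\zeta\le\tau^*\}$ and $M=M_{\tau^*}$ on $\{\tau^*<\zeta\}$. ∎

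## 4 Red chooses among N Blues

For a state $\mathbf x$ in which Red is alive, take independent runs from $x_1,\dots,x_N$ and define

$$
U(\mathbf x)=E\max_kM_k,\qquad
\Delta_j(\mathbf x)=U(\mathbf x)-R_j(x_j)-\beta P_jU(\mathbf x).
$$

Here $P_j$ acts on coordinate $j$. Both $U$ and $\Delta_j$ are set to zero at states in which Red is dead.

**Theorem 4.** *In the model (i)–(iv) with $0<\beta<1$, we have $V^\nu\le U$ for every policy $\nu$, with equality for every index policy.*

**Proof.** Fix $j$ and let $Y=\max_{k\ne j}M_k$, with $Y=0$ if $N=1$. Since $Y$ is independent of run $j$, we may apply (4) conditionally on $Y$. This gives the second of the equations

$$
\begin{aligned}
U(\mathbf x)&=E[M_j\vee Y]=EM_j+E(Y-M_j)^+,\\
\beta P_jU(\mathbf x)&=E[M_j'\vee Y;\,\zeta_j>1]=E[M'_j;\,\zeta_j>1]+E(Y-M_j')^+.
\end{aligned}
$$

Subtracting and using (5), we obtain

$$
\Delta_j(\mathbf x)=E\big[(Y-M_j)^+-(Y-M_j')^+\big].\tag{8}
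$$

This is non-negative because $M_j\le M_j'$.

If Blue $j$ has largest index, then $Y\le g_j(x_j)$, since $M_k\le g_k(x_k)$ for each $k$. Now either $M_j'=M_j$, or $M_j'>M_j=g_j(x_j)\ge Y$. The integrand in (8) vanishes in both cases, so $\Delta_j(\mathbf x)=0$.

Finally, sum the expected decrements of $\beta^tU\{\mathbf X(t)\}$ under any policy $\nu$. As $U$ is bounded, the sum telescopes to

$$
U(\mathbf x)=V^\nu(\mathbf x)+E_\nu\sum_{t\ge0}\beta^t\Delta_{\nu(t)}\{\mathbf X(t)\}.\tag{9}
$$

The last term is always non-negative, and is zero for an index policy. ∎

This completes the proof of Theorem 1.

### Comments

(a) By (9), $\Delta_j$ is the exact cost to Red of engaging Blue $j$ once and acting optimally thereafter. Separating the cases $M_j'\le G_j(x_j)$ and $M_j'>G_j(x_j)$ in (8) gives

$$
\Delta_j(\mathbf x)=E\big\{(Y\wedge M_j')-G_j(x_j)\big\}^+.\tag{10}
$$

An expression of the same form occurs in Choi's (2026) analysis of Pandora's rule.

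(b) Write $\delta_j(\mathbf x)=\max_kG_k(x_k)-G_j(x_j)$. Then

$$
(1-\beta)^2\,\delta_j(\mathbf x)\le\Delta_j(\mathbf x)\le\delta_j(\mathbf x).\tag{11}
$$

Indeed, the integrand in (10) never exceeds $\delta_j$. If $\delta_j>0$ and Blue $k$ has largest index, it equals $\delta_j$ on $\{\sigma_j=\sigma_k=1\}$, an event of probability $(1-\beta)^2$. From (9) and (11), a policy is optimal *only* if it obeys (3) almost surely. Upper bounds of this type go back to Glazebrook (1982).

## 5 Red's returns are undiscounted

GMGJ remark that $\beta=1$ may be allowed when shooting ends almost surely. We now prove a precise form of that remark.

The space $\Omega_j$ may contain an absorbing state $\bar\omega_j$, with $R_j(\bar\omega_j)=0$, in which Blue $j$ is known to be dead. Red does not engage such a Blue, and shooting ends when he is dead or all the Blues are. For use in (1), policies are continued arbitrarily after that time and earn nothing. Define $G_j\in[0,\infty]$ by (2) with $\beta=1$ and finite stopping times, reading $0/0=0$ and $c/0=\infty$ for $c>0$.

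### Assumptions

For each $j$ and $x\in\Omega_j$, continuous engagement of Blue $j$ from $x$

(A) reaches $\omega_j$ or $\bar\omega_j$ almost surely;

(B) has finite expected undiscounted return $v_j(x)$.

Assumption (A) says that shooting ends almost surely under every policy. The denominator in (2) is at most one, so $v_j\le G_j$. Hence (B) is automatic when the indices are real-valued, as they are in the statement of GMGJ.

**Theorem 5.** *If $\beta=1$ and Assumptions (A, B) hold, then every index policy is optimal.*

**Proof.** Mark discounted quantities by a superscript $\beta$ and let $\beta\uparrow1$. For each finite $\tau$, the ratio in (2) increases to its undiscounted value, so $G_j^\beta\uparrow G_j$. The optimal values $U^\beta$ increase to a limit $U$. By monotone convergence, $U$ bounds the undiscounted return of every policy. By (7),

$$
U^\beta(\mathbf x)\le\sum_kEM_k^\beta\le C(\mathbf x):=\sum_kv_k(x_k)<\infty.\tag{12}
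$$

Let Blue $j$ have largest undiscounted index at $\mathbf x$. We claim that $\Delta_j^\beta(\mathbf x)\to0$. If $G_j(x_j)$ is finite, this follows from the upper bound in (11). If it is infinite, note that the integrand in (10) is at most $Y^\beta$ and vanishes unless $M_j^\beta=G_j^\beta(x_j)$. Independence, Markov's inequality and (12) then give

$$
\Delta_j^\beta(\mathbf x)\le EY^\beta\cdot P\{M_j^\beta=G_j^\beta(x_j)\}\le C(\mathbf x)^2/G_j^\beta(x_j)\to0.
$$

Monotone convergence now yields $U(\mathbf x)=R_j(x_j)+P_jU(\mathbf x)$. Iterating under an index policy $\nu$, we have

$$
U(\mathbf x)\le V^\nu(\mathbf x)+E_\nu U\{\mathbf X(n)\},\qquad n\ge1.
$$

It remains to show that the last term tends to zero. Generate the trajectories of the Blues independently in advance, and let each engagement reveal one step. Let $W$ be the sum of the returns along all $N$ complete trajectories, and let $T$ be the time at which shooting ends. Then $EW=C(\mathbf x)<\infty$ by (B), and $T<\infty$ almost surely by (A).

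On $\{T>n\}$, the quantity $C\{\mathbf X(n)\}$ is the conditional expectation, given the history, of the part of $W$ not yet collected. On $\{T\le n\}$ we have $U\{\mathbf X(n)\}=0$. Hence (12) gives

$$
E_\nu U\{\mathbf X(n)\}\le E[W;\,T>n]\to0.\qquad∎
$$

### Comments

Assumption (B) cannot be omitted. Take two Blues, each with states $0,1,2,\dots$ and unit returns. From state $n$, an engagement leads to $n+1$ with probability $(n+1)/(n+2)$ and otherwise kills Red. He survives $t$ consecutive engagements from $n$ with probability $(n+1)/(n+t+1)$. So (A) holds, persisting with one Blue has infinite expected return, and every index is infinite. Alternating between the Blues is therefore an index policy. Yet from $(0,0)$ it earns at most $2\sum_{t\ge0}(t+1)^{-2}<\infty$.

## 6 Extensions and comments

We close by showing how the index descriptions in Theorems 2, 4, 6 and 7 of GMGJ follow from the above. Throughout, $0<\beta<1$ and the suffix $j$ is dropped.

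**(a) Red learns about Blue's type.** In their Model 1, the state of a live Blue is the number $n$ of inconclusive engagements so far. A dead Blue has index zero. Thus $\tau^*$ stops at the first death or after $r$ engagements, where $r$ is the least positive integer with $G(n+r)\le G(n)$, and $r=\infty$ if there is none. The supremum in (2) is therefore a maximum over $1\le r\le\infty$. This is the reduction behind their Theorem 2.

**(b) Blue accumulates damage.** In their Model 2, Blue has damage states $1,\dots,K$, with $K=\bar\omega$. A shot moves the damage from $k<K$ to $l\ge k$ with probability $p_{kl}$. Blue then kills Red with probability $\theta(l)$, where $\theta(K)=0$. If a kill is worth $\rho\ge0$, then

$$
P(k,l)=p_{kl}\{1-\theta(l)\},\qquad R(k)=\beta\rho\,p_{kK},\qquad k<K.
$$

Lemma 3 shows that (2) is maximised by the time of entry to a set of states, which gives their Theorem 4.

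Suppose further that $\theta$ is non-increasing, and that $\sum_{l\ge m}p_{kl}$ is non-decreasing in $k$ for every $m$. Let $Z_k$ be the probability that a run from $k$ contains $K$, so that

$$
Z_K=1,\qquad Z_k=\beta\sum_lp_{kl}\{1-\theta(l)\}Z_l\le\beta,\quad k<K.\tag{13}
$$

The map in (13) is a contraction on vectors with last entry one. By the two monotonicity assumptions, it preserves those which are non-negative and non-decreasing. Hence $Z_k$ is non-decreasing in $k$.

Try $g(K)=0$ and $g(k)=\rho Z_k/(1-Z_k)$ for $k<K$. Since damage never falls, a run from $k<K$ has $M=0$ if it contains $K$, and $M=g(k)$ otherwise. So $E_kM=\rho Z_k$, and (5) follows from (13). At $K$, both sides of (5) vanish. Uniqueness in Lemma 2 gives

$$
G(k)=\frac{\rho Z_k}{1-Z_k},\qquad k<K,
$$

which is non-decreasing in $k$. This proves their Lemma 5 and Theorem 6.

**(c) Red shoots, looks and shoots again.** For Model 3, GMGJ compute the index from the restart problem of Katehakis and Veinott (1987). To justify this for any Blue, fix $x$ and put $w(y)=E_y[M\vee G(x)]$, with $w(\omega)=0$. Write $Lw=R+\beta Pw$.

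The calculation of (8), with $Y$ replaced by the constant $G(x)$, shows that $w(y)\ge Lw(y)$, with equality if $G(y)\ge G(x)$. In particular $Lw(x)=w(x)=G(x)$. Also $w(y)\ge G(x)$, with equality if $G(y)\le G(x)$. Together these give

$$
w(y)=\max\{Lw(y),\,Lw(x)\},\qquad y\in\Omega.
$$

This is the restart equation. Its right side is a $\beta$-contraction of $w$, so value iteration from any bounded function converges at $x$ to $G(x)$. With Theorem 1, this gives their Theorem 7.
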